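\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\wo}{w^{\rm opt}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\df}{def}

\begin{document}
\title{The Optimal Convergence Exponent of Federated Learning\\ with Compressed Private Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In compressed private aggregation (CPA), each of $K$ users uploads $M$ bits per round, and each bit is $\eps$-locally differentially private. For smooth, strongly convex objectives, the known bound on the suboptimality after $t$ rounds is $O(1/t)$. We show that the same bit and privacy budgets allow exponential convergence to the exact optimum, and we characterize the best exponent over all interactive protocols in dimension $d\ge66$. Let $E_0$ be Gallager's function of randomized response, evaluated at $2/d$. The optimal exponent never exceeds $ME_0$ and tends to $ME_0$ as the network grows, whatever the condition number. If the Hessians are Lipschitz, it equals $ME_0$ for every $K$. Without this regularity, interaction is a second bottleneck: for every $K\ge2$ and every fixed condition number of at least two, the exponent has order $\min\{ME_0,\,1+d^{-1}\ln(1+KME_0)\}$.
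\end{abstract}

\section{Introduction}
Federated learning (FL) \cite{mcmahan} lets a server fit a model to data that stay on edge devices. The devices must still report on their data in every round. These reports occupy a rate-limited uplink, and they can disclose the data. The usual remedies, quantization and local differential privacy (LDP), both add noise to training. This raises the question of how fast FL can converge when every uploaded bit is private.

Lang, Shlezinger, D'Oliveira and El Rouayheb \cite{cpa} treat the two constraints together. In their \emph{compressed private aggregation} (CPA), each of $K$ users uploads $M$ bits per round, each passed through randomized response (RR) with parameter $\eps$. Their main theorem \cite[Thm.~4.2]{cpa} bounds the expected suboptimality by $O(1/t)$ for smooth, strongly convex objectives. RR contributes to the leading term. Order-optimal private compressors \cite{djw,trilemma,girgis,isik} improve only its coefficient, to order $d/(KM\eps^2)$ in dimension $d$ for $\eps\le1$. When each stochastic gradient is privatized separately, the $1/t$ decay cannot be improved \cite{acharya}. In other privacy models, methods such as \cite{xie,sofim} converge linearly to a neighborhood of the optimum. Without privacy, quantized methods converge linearly to the optimum itself \cite{diana,magnusson,alistarh}, but they assume that every bit arrives intact.

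A separate literature concerns a single noisy link. RR is a binary symmetric channel whose output the sender sees, so feedback codes apply to it \cite{horstein,zigangirov,pm,li}. Gallager's function \cite{gallager} is known to limit the exponents of parameter transmission \cite{merhav} and of streaming with feedback \cite{sahai}. In these problems the sender knows what must be conveyed. In FL no user does: the server needs each local gradient near the optimum, and the optimum depends on everybody's data.

\begin{table}[h]
\centering
\caption{Guarantees for smooth, strongly convex objectives}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
 & Private bits & Suboptimality after $t$ rounds\\ \hline
CPA \cite{cpa} & yes & $O(1/t)$\\
Gradient methods with order-optimal LDP compressors \cite{djw,trilemma,girgis,isik} & yes & $O(d/(KM\eps^2t))$\\
Quantized gradient methods \cite{diana,magnusson,alistarh} & no & $e^{-\Omega(t)}$\\
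This work & yes & $e^{-\Gamma t+o(t)}$, with converses for $\Gamma$\\ \hline
\end{tabular}
\end{table}

We study the best exponent $\Gamma$ at which the worst-case expected suboptimality can decay under the budgets of CPA; see Table~\ref{tab}. It is governed by Gallager's function of RR,
\begin{equation}\label{eq:E0}
E_0=\lambda\ln2-(1+\lambda)\ln\Big(p^{\frac1{1+\lambda}}+(1-p)^{\frac1{1+\lambda}}\Big),\qquad \lambda=\frac2d,\quad p=\frac{e^\eps}{1+e^\eps},
\end{equation}
which has order $\min\{\eps^2,1\}/d$. Our results hold for $d\ge66$ and are collected in Theorem~\ref{thm:main}.
\begin{itemize}
\item \textbf{Exponential convergence.} Under the assumptions that \cite{cpa} places on the objectives, a scheme we call \emph{tracking CPA} converges exponentially for every $K$, $M$ and $\eps$.
\item \textbf{The exact exponent.} Every protocol has exponent at most $ME_0$, and $\Gamma\to ME_0$ as $K\to\infty$. If the Hessians are Lipschitz, as in regularized linear and logistic regression, then $\Gamma=ME_0$ for every $K$. Neither value depends on the condition number $\kappa$.
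\item \textbf{The cost of interaction.} Without Hessian regularity, for all $K\ge2$ and $\kappa\ge2$, the exponent equals
$\min\{ME_0,\,1+d^{-1}\ln(1+KME_0)\}$
up to a factor polynomial in $\kappa$. In particular, $ME_0$ is not always attainable in a network of fixed size.
\end{itemize}
To our knowledge, these are the first matching exponential bounds for FL with private bits.

Several tools are borrowed. The single-link code is Horstein's scheme \cite{horstein}, with a tilted update as in \cite{zigangirov} and the random cyclic shifts of \cite{li}. We analyze it through inverse maps, as in \cite{pm}, and include the proof because we need two moments at once. Adaptive scaling with a higher-moment potential goes back to Nair and Evans \cite{nairevans}. The need to protect control information, and the benefit of embedding it in the data stream, are discussed in \cite{sahai}. Gradient memories come from \cite{diana,svrg}. The converses adapt the H\"older argument of Ar{\i}kan \cite{arikan} and pointer chasing \cite{nw}.

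Section~\ref{sec:model} sets up the problem and Section~\ref{sec:scheme} describes the scheme. Section~\ref{sec:analysis} contains the analysis and the converses, and Section~\ref{sec:conc} concludes.

\emph{Notations:} $\|\cdot\|$ is the Euclidean or operator norm. On the circle $\T=\R/\mathbb Z$, $|\cdot|$ is the distance to $0$. Information is measured in nats. The letters $c,C$ denote positive absolute constants that may change between occurrences, while $C_0,\dots,C_3$ are fixed absolute constants. Throughout, $d\ge66$, so $\lambda\le1/33$, and $\alpha=1/(1+\lambda)$.

\section{System Model and Preliminaries}\label{sec:model}
\subsection{Federated Learning}
User $r\in\{1,\dots,K\}$ holds a fixed dataset with empirical risk $F_r:\R^d\to\R$. Starting from a public model $w_0$, the server seeks the minimizer $\wo$ of $F=\frac1K\sum_rF_r$. We assume:
\begin{itemize}
\item[] \emph{AS1.} Each $F_r$ is $\rho_s$-smooth and $\rho_c$-strongly convex. We write $\kappa=\rho_s/\rho_c$.
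\item[] \emph{AS2.} For a known $\xi>0$, $\|\nabla F_r(w_0)\|\le\xi$ for every $r$.
\end{itemize}
Both follow from the hypotheses of \cite[Thm.~4.2]{cpa}. They place $\wo$ in the closed ball $\cB$ of radius $\xi/\rho_c$ about $w_0$. A third assumption is used only where stated:
\begin{itemize}
\item[] \emph{AS3.} Each $\nabla^2F_r$ exists and is $\rho_h$-Lipschitz, for a known $\rho_h<\infty$.
\end{itemize}

\subsection{Quantization Preliminaries}
Fix a lattice $\cL\subset\R^d$ with minimum distance at least $4$ and covering radius at most $6$. Rogers' argument \cite{rogers} provides one. Start from $4\mathbb Z^d$. While the covering radius exceeds $6$, the point of $\cL/3$ nearest to a deepest hole is at distance more than $4$ from $\cL$. Adjoining that point keeps the minimum distance at least $4$ and divides the covolume by $3$, so the process stops.

Let $a_0,\dots,a_{2^d-1}$ be shortest representatives of $\cL/2\cL$, so that $\|a_l\|\le12$. For $\omega\in[0,1)$ with base-$2^d$ digits $\omega_1,\omega_2,\dots$, define the nested expansion
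\[
\Pi(\omega)=\sum_{i\ge1}2^{-i}a_{\omega_i}.
\]
If $\omega$ is uniform, the $i$-th partial sum is uniform on $2^{-i}\cL/\cL$. Hence $\Pi(\omega)$ is uniform on $\R^d/\cL$. If $\omega$ and $\omega'$ first differ in digit $i$, then
\begin{equation}\label{eq:digits}
\|\Pi(\omega)-\Pi(\omega')\|\le48\cdot2^{-i}.
\end{equation}

\subsection{Privacy Preliminaries}
\begin{definition}
A mechanism $W$ is $\eps$-LDP if $W(b|x)\le e^\eps W(b|x')$ for all outputs $b$ and inputs $x,x'$.
\end{definition}
RR keeps a bit with probability $p$ and flips it otherwise, and it is $\eps$-LDP. Define the tilted probability $q=p^\alpha/(p^\alpha+(1-p)^\alpha)$ and put $\delta=2q-1$. By \eqref{eq:E0},
\begin{equation}\label{eq:tilt}
\frac pq=e^{-E_0}(2q)^\lambda,\qquad \frac{1-p}{1-q}=e^{-E_0}(2-2q)^\lambda .
\end{equation}
Thus $e^{E_0}=q(2q)^\lambda+(1-q)(2-2q)^\lambda$. Jensen's inequality bounds $E_0$ above by $\lambda\ln(1+\delta^2)$ and below by $\lambda D_{\rm KL}(q\|\frac12)\ge\lambda\delta^2/2$. Also, $\delta=\tanh(\alpha\eps/2)$ lies between $(2p-1)/2$ and $2p-1$. Therefore
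\begin{equation}\label{eq:Ebounds}
\frac{(2p-1)^2}{4d}\le E_0\le\lambda\delta^2\le\frac{2(2p-1)^2}{d}.
\end{equation}

\begin{lemma}\label{lem:bit}
Let $W$ be $\eps$-LDP with binary output, and let its input have any law $\nu$. The mutual information between input and output is at most $(2p-1)^2$, and
$\sum_b\big(\int W(b|x)^\alpha d\nu\big)^{1/\alpha}\ge e^{-E_0}$.
\end{lemma}
\begin{IEEEproof}
Let $m_0=\inf_xW(1|x)$ and $m_1=\sup_xW(1|x)$. Let $A$ be the nondecreasing affine map with $A(1-p)=m_0$ and $A(p)=m_1$. The inequalities $m_1\le e^\eps m_0$ and $1-m_0\le e^\eps(1-m_1)$ say that $A(0)\ge0$ and $A(1)\le1$. So $W$ is a post-processing of a binary mechanism $\tilde W$ with $\tilde W(1|x)\in[1-p,p]$.

Post-processing does not increase information. It does not decrease the stated sum, because $f\mapsto(\int f^\alpha d\nu)^{1/\alpha}$ is superadditive on nonnegative functions. It therefore suffices to treat $\tilde W$. Each of its output laws has divergence at most $(2p-1)^2$ from a fair bit, which gives the first claim. By convexity, its sum is at least
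\[
2\Big(\tfrac12\int\big[\tilde W(0|x)^\alpha+\tilde W(1|x)^\alpha\big]d\nu\Big)^{1/\alpha}\ge2\Big(\frac{p^\alpha+(1-p)^\alpha}2\Big)^{1/\alpha}=e^{-E_0}.
\]
\end{IEEEproof}

We also use the \emph{one-bit estimate}, a shared-randomness form of the mechanism of \cite{djw}. Suppose $\|y\|\le a$ with $a$ public, and let $u$ be a shared uniform unit vector. The user multiplies $\operatorname{sign}\langle u,y\rangle$ by a random sign of mean $\|y\|/a$ and applies RR, obtaining $b\in\{\pm1\}$. The server sets $\hat y=abu/((2p-1)\E|u_1|)$, which is $0$ if $a=0$. By symmetry, the bound $\E|u_1|\ge\sqrt{2/(\pi d)}$, and \eqref{eq:Ebounds},
\begin{equation}\label{eq:onebit}
\E\hat y=y,\qquad\|\hat y\|^2\le\pi a^2/E_0 .
\end{equation}

\subsection{Problem Description}
As in \cite{cpa}, the server is honest but curious, it shares random seeds with the users, and the downlink is unconstrained. A protocol must meet two requirements.
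\begin{itemize}
\item[] \emph{R1 (compressed).} Each user uploads $M$ bits per round. The law of a bit may depend on that user's data, the seeds, all bits of earlier rounds, and that user's earlier bits in the current round.
\item[] \emph{R2 (private).} For every value of the seeds and of those earlier bits, each bit is $\eps$-LDP as a function of the user's dataset.
\end{itemize}
CPA meets both. A round is $M\eps$-LDP by composition, so $M=1$ gives $\eps$-LDP per round. The model $w_t$ is computed from the seeds and the bits of the first $t$ rounds. Define
\[
\cE_t=\inf_{\text{protocols}}\ \sup_{F_1,\dots,F_K}\ \big(\E F(w_t)-F(\wo)\big),
\]
where the supremum is over objectives satisfying the assumptions in force. The exponent $\Gamma$ stands for the limit of $-t^{-1}\ln\cE_t$. Every statement about $\Gamma$ is asserted for both the lower and the upper limit.

\section{Tracking Compressed Private Aggregation}\label{sec:scheme}
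The server keeps an estimate of each local gradient, and each user describes only the error of that estimate. Fix an integer $k\ge1$ and set
\[
\gamma=4^{-k},\qquad n=\lceil\ln(1/\gamma)/E_0\rceil,\qquad H=4(2k+1).
\]

\subsection{Conveying One Vector}\label{sec:vector}
The inputs are a vector $x\in\R^d$, a public scale $s>0$, and one of four \emph{commands}, which only solver S3 below uses. No relation between $x$ and $s$ is assumed.

\subsubsection{Initialization}
The seed supplies a sign $\sigma$, a dither $U\in\R^d/\cL$, and shifts $S_1,\dots,S_{n+1}\in\T$. They are uniform, independent, and fresh for each user and each call. Let $T$ be the homeomorphism of $\T$ that fixes $0$ and has slope $2q$ on $[0,\frac12)$ and slope $2-2q$ on $[\frac12,1)$. Put $\phi=T^{-1}$.

\subsubsection{Encoding}
\textbf{Scaling.} Take the least $\iota\in\{-k,\dots,k\}$ with $\|x\|\le2^\iota s$, and put $y=x/(2^\iota s)$. If there is none, an \emph{overflow}, put $\iota=k$ and $y=0$. Encode $\iota$ and the command as a \emph{header} $h\in\{0,\dots,H-1\}$.

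\textbf{Quantization.} Draw $\omega$ from the uniform law conditioned on $\Pi(\omega)\equiv\sigma y+U\pmod{\cL}$. Since $\sigma y+U$ is uniform given $\sigma$, the variable $\omega$ is uniform and independent of $\sigma$. Set $\theta=(3h+1+\omega)/(3H)\in\T$.

\textbf{Private bits.} Put $u_0=\theta$. For $i=1,\dots,n$, apply RR to the indicator of $u_{i-1}+S_i\in[\frac12,1)$, upload the result $b_i\in\{0,1\}$, and set
\[
u_i=T(u_{i-1}+S_i+b_i/2).
\]
The user performs RR itself and so knows $b_i$ at once. The $n$ bits take $\lceil k\ln4/(ME_0)\rceil$ rounds.

\subsubsection{Decoding}
The server sets $v_n=S_{n+1}$, computes $v_{i-1}=\phi(v_i)-S_i-b_i/2$, and puts $\hat\theta=v_0\in[0,1)$. The header estimate $\hat h=\lfloor H\hat\theta\rfloor$ gives an index $\hat\iota$ and a command. Let $\hat\omega$ be the fractional part of $3H\hat\theta$, and let $\hat y$ be a shortest representative of $\sigma(\Pi(\hat\omega)-U)$ modulo $\cL$. The outputs are $\hat s=2^{\hat\iota}s$ and $\hat x=\hat s\hat y$.

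\subsection{Learning Procedure}
Learning proceeds in epochs. At the start of epoch $j$, the public state consists of a model $z_j$, gradient estimates $g_j^r$, and scales $s_j^r$. Initially $z_0=w_0$, $g_0^r=0$ and $s_0^r=\xi$. Write $\Delta_r(v)=\nabla F_r(v)-\nabla F_r(z_j)$ and $\Delta=\frac1K\sum_r\Delta_r$. An epoch has three steps.
\begin{enumerate}
\item User $r$ conveys $x_j^r=\nabla F_r(z_j)-g_j^r$ at scale $s_j^r$. The server obtains $(\hat x^r,\hat s^r)$ and forms $\tilde g^r=g_j^r+\hat x^r$ and $\bar g=\frac1K\sum_r\tilde g^r$.
\item A solver returns an approximate root $z_{j+1}$ of $\bar g+\Delta(v)=0$.
\item The server sets $s_{j+1}^r=\hat s^r+\rho_s\|z_{j+1}-z_j\|$. With solvers S1 and S2 it sets $g_{j+1}^r=\tilde g^r$.
\end{enumerate}
The model $w_t$ is the latest $z_j$. We use three solvers.

\textbf{S1 (iterative).} From $v_0=z_j$, take $J=\lceil2\kappa\ln(2/\gamma)\rceil$ steps $v_{i+1}=v_i-(\bar g+\hat\Delta_i)/\rho_s$ and return $v_J$. Each step lasts $\lceil26\kappa/(\gamma KME_0)\rceil$ rounds. In these rounds, every bit of user $r$ gives an independent one-bit estimate of $\Delta_r(v_i)$ with $a=\rho_s\|v_i-z_j\|$. The vector $\hat\Delta_i$ is the average of all these estimates.

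\textbf{S2 (one round).} Let $R=\|\bar g\|/\rho_c$. Take a $\frac{\sqrt\gamma}{2\kappa^2}R$-net $\cN$ of the ball of radius $R$ about $z_j$, with $|\cN|\le(6\kappa^22^k)^d$. The seeds assign each of the $KM$ bits an independent uniform point $v\in\cN$. That bit gives a one-bit estimate of its owner's $\Delta_r(v)$ with $a=\rho_sR$. Let $\hat\Delta(v)$ be $|\cN|/(KM)$ times the sum of the estimates assigned to $v$. Return a minimizer of $\|\bar g+\hat\Delta(v)\|$ over $\cN$.

\textbf{S3 (no extra rounds, under AS3).} The $\rho_h$-Lipschitz maps from $\cB$ to the symmetric matrices with spectrum in $[\rho_c,\rho_s]$ form a compact set in the uniform norm. Fix a finite $\sqrt\gamma\rho_s$-net of this set, labeled by binary strings of length $N_0$. Any other string denotes an arbitrary fixed member. Each user picks the label of a member within $\sqrt\gamma\rho_s$ of $\nabla^2F_r$.

The server keeps one public string per user, initially empty. It edits the string according to the decoded command: append $0$, append $1$, delete the last symbol, or keep. The user sends the first command on a shortest route to its label, and sends ``keep'' once the label is reached. Let $\hat H_r$ be the map denoted by the string at the start of the epoch, and put
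\[
\hat\Delta_r(v)=\int_0^1\hat H_r\big(z_j+u(v-z_j)\big)(v-z_j)\,du,\qquad\hat\Delta=\frac1K\sum_r\hat\Delta_r .
\]
Return a minimizer $z_{j+1}$ of $\|\bar g+\hat\Delta(v)\|$ over $\cB$, and set $g_{j+1}^r=\tilde g^r+\hat\Delta_r(z_{j+1})$.

\subsection{Discussion}
The scheme uses the fact that each user keeps the same dataset across rounds, as in \cite{cpa}. This is why the oracle lower bound of \cite{acharya} does not apply. Users evaluate full local gradients, whereas CPA is analyzed with $\tau$ sample gradients per round. Under that computational limit, with at most $n_0$ samples per user, each full gradient costs at most $\lceil n_0/\tau\rceil$ idle rounds, so convergence remains exponential. The limit in Theorem~\ref{thm:main}(ii) is unchanged, because an epoch with S2 uses at most $M+1$ gradients per user regardless of $k$.

As in CPA, privacy is imposed bit by bit, and the cumulative guarantee after $t$ rounds is $tM\eps$. We do not claim exponential convergence under a fixed cumulative budget. Unlike CPA, the server stores one vector per user. All users are assumed honest, as in \cite[Thm.~4.2]{cpa}, and we do not address the anonymity and empirical robustness properties of CPA. We also make no claim of computational efficiency: the lattice search and the nets in S2 and S3 are expensive.

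\section{Performance Analysis}\label{sec:analysis}
\subsection{Privacy Analysis}
\begin{proposition}
Tracking CPA meets R1 and R2 with each of the three solvers.
\end{proposition}
\begin{IEEEproof}
The schedule is fixed in advance, and the public state is a function of the seeds and the uploaded bits. Every bit is the output of a fresh RR. Given the dataset, the seeds and the earlier bits, it therefore equals $1$ with probability in $[1-p,p]$.
\end{IEEEproof}

\subsection{Gradient Distortion}
We first bound the error on the circle. Its $\lambda$-th moment controls the distortion of the vector. Its first moment decays faster and protects the header.

\begin{lemma}\label{lem:circle}
The error $\zeta=\hat\theta-\theta\in\T$ is independent of $(\sigma,U,\omega)$. It satisfies $\E|\zeta|^\lambda\le61e^{-nE_0}$ and $\E|\zeta|\le e^{-4nE_0}$.
\end{lemma}
\begin{IEEEproof}
\emph{A Markov chain.} Given the past, $u_{i-1}+S_i+b_i/2$ has density $2p$ on $[0,\frac12)$ and $2-2p$ on $[\frac12,1)$. So $u_1,\dots,u_n$ are i.i.d.\ and independent of $(\sigma,U,\omega)$. By \eqref{eq:tilt}, their density is $e^{-E_0}\phi'(u)^{-\lambda}$.

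Put $\ell_i=v_i-u_i$. Then $\ell_n$ is uniform and independent of all these variables, $\ell_{i-1}=\phi(u_i+\ell_i)-\phi(u_i)$, and $\ell_0=\zeta$. This proves the independence claim. It also shows that $\ell_n,\dots,\ell_0$ is a Markov chain with operator
\[
\mathcal Pf(\ell)=e^{-E_0}\int_{\T}\phi'(u)^{-\lambda}f\big(\phi(u+\ell)-\phi(u)\big)\,du .
\]
Let $f_1(\ell)=|\ell|^\lambda$ and $f_2(\ell)=|\ell|^\lambda\big(|\ell|(1-|\ell|)\big)^{(1-\lambda)/2}$. Both are at most $1$, and $f_2(\ell)\ge|\ell|$. We will show that
\begin{equation}\label{eq:drift}
\mathcal Pf_1\le e^{-E_0}(f_1+5\delta^2f_2),\qquad\mathcal Pf_2\le e^{-E_0-\delta^2/11}f_2 .
\end{equation}
By reflection symmetry, take $0<\ell\le\frac12$. Let $u$ be uniform, and put
\[
\ell'=\int_0^\ell\phi'(u+s)\,ds,\qquad X=\frac{\ell'}{\ell\,\phi'(u)},\qquad Y=\frac{\ell'(1-\ell')}{\ell(1-\ell)}.
\]
Write $a=1-q$. The slope $\phi'$ equals $1/(2a)$ on a \emph{steep} arc of length $a$, and $1/(2-2a)$ elsewhere.

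\emph{Moments of $X$.} For $s\le\frac12$, the point $u$ is steep and $u+s$ is not with probability $\min(s,a)$. The reverse event has the same probability. Since $\frac a{1-a}+\frac{1-a}a-2=\frac{\delta^2}{a(1-a)}$,
\[
\E X=1+\frac{\delta^2}{a(1-a)}\cdot\frac1\ell\int_0^\ell\min(s,a)\,ds .
\]
The last average is at most $\ell/2$. It is also at most its value at $\ell=\frac12$, which is $a(1-a)$. The second bound gives $\E X\le1+\delta^2$.

If $\delta\le\frac12$, the first bound gives $\E X^\lambda\le(\E X)^\lambda\le1+\frac83\delta^2\ell$. If $\delta>\frac12$, note that $X>1$ requires $u$ to lie within distance $\ell$ before the steep arc. H\"older's inequality then gives $\E[X^\lambda;X>1]\le2^\lambda\ell^{1-\lambda}$. In both cases $\E X^\lambda\le1+5\delta^2\ell^{1-\lambda}$. Since $\mathcal Pf_1(\ell)\le e^{-E_0}\ell^\lambda\E X^\lambda$, the first part of \eqref{eq:drift} follows.

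\emph{Moments of $Y$.} Let $O$ be the length of the overlap of $[u,u+\ell]$ with the steep arc. Then $\E O=a\ell$ and $\ell'-\ell=\frac{\delta}{2a(1-a)}(O-a\ell)$. For $0\le s<\min(a,\ell)$ we have $\Pr[O\le s]=1-a-\ell+2s$. Integrating over $[0,a\ell]$ gives $\E(a\ell-O)_+=a\ell(1-a)(1-\ell)$. Hence $\E|\ell'-\ell|=\delta\ell(1-\ell)$.

The variables $Y_1=\ell'/\ell$ and $Y_2=(1-\ell')/(1-\ell)$ thus have mean one, and $\E|Y_1-Y_2|=\delta$. By the Cauchy--Schwarz inequality,
\[
\delta^2\le\E(\sqrt{Y_1}-\sqrt{Y_2})^2\;\E(\sqrt{Y_1}+\sqrt{Y_2})^2=4\big(1-(\E\sqrt Y)^2\big).
\]
So $\E\sqrt Y\le e^{-\delta^2/8}$. H\"older's inequality and $\lambda\le1/33$ now give
\[
\frac{\mathcal Pf_2(\ell)}{e^{-E_0}f_2(\ell)}\le\E\big[X^\lambda Y^{(1-\lambda)/2}\big]\le e^{\lambda\delta^2-(1-\lambda)\delta^2/8}\le e^{-\delta^2/11}.
\]

\emph{Iteration.} By \eqref{eq:Ebounds}, $\delta^2/11\ge3E_0$. So \eqref{eq:drift} yields $\E|\zeta|\le\E f_2(\zeta)\le e^{-4nE_0}$. It also yields
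\[
\E f_1(\zeta)\le e^{-nE_0}\Big(1+5\delta^2\sum_{i\ge0}e^{-i\delta^2/11}\Big)\le61e^{-nE_0}.
\]
\end{IEEEproof}

A decoding error can leave the public scale far from the true size of the residual. We account for both quantities with the potential
\[
V(x,s)=\gamma s^2+\|x\|^2+\|x\|^6/s^4 .
\]
Bounding its three terms separately shows that
\begin{equation}\label{eq:shift}
V(x+x',s+a)\le C\big(V(x,s)+\gamma a^2+\|x'\|^2\big)\qquad\text{whenever }\|x'\|\le a .
\end{equation}

\begin{lemma}\label{lem:track}
For every input to the procedure of Section~\ref{sec:vector}, the error $e=x-\hat x$ satisfies:
\begin{itemize}
\item[(a)] $\Pr[\hat h\ne h]\le Ck\gamma^4$, and always $V(e,\hat s)\le C\gamma^{-2}V(x,s)$;
\item[(b)] $\E V(e,\hat s)\le Ck\gamma V(x,s)$;
\item[(c)] $\|\E e\|^2\le Ck\gamma^2V(x,s)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
We first treat the normalized vector $y$. We have $\hat\omega\equiv\omega+3H\zeta\pmod1$. Hence $\Xi=\sigma(\Pi(\hat\omega)-\Pi(\omega))$ has a symmetric law. Given $\zeta$, the first $i$ digits of $\omega$ and $\hat\omega$ fail to agree with probability at most $2^{id}\,3H|\zeta|$. By \eqref{eq:digits},
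\[
\E\big[\|\Xi\|^2\,\big|\,\zeta\big]\le48^2\sum_{i\ge1}4^{-i}\min\{1,2^{id}\,3H|\zeta|\}\le C(H|\zeta|)^{\lambda},
\]
where the sum is split into two geometric series at the index where the minimum switches. Lemma~\ref{lem:circle} gives $\E\|\Xi\|^2\le C\sqrt k\gamma$.

Now $\hat y\equiv y+\Xi\pmod{\cL}$ and $\|\hat y\|\le6$. If $\|\Xi\|<1$, then $\|y+\Xi\|<2$ and so $\hat y=y+\Xi$. Otherwise $\|\hat y-y\|\le7\le7\|\Xi\|$. Since $\E[\Xi;\|\Xi\|<1]=0$,
\begin{equation}\label{eq:unit}
\E\|\hat y-y\|^2\le C\sqrt k\gamma,\qquad\|\E\hat y-y\|\le7\Pr[\|\Xi\|\ge1]\le C\sqrt k\gamma .
\end{equation}
Write $V=V(x,s)$ and $s_*=2^\iota s$.

(a) A header error requires $|\zeta|\ge1/(3H)$, so Markov's inequality and Lemma~\ref{lem:circle} give the first claim. The second follows from $\|e\|\le\|x\|+6\hat s$ and $\gamma s^2\le\hat s^2\le s^2/\gamma$.

(b) By (a), header errors contribute at most $Ck\gamma^2V$. Suppose the header is correct. Without overflow, $s_*^2\le\max(\gamma s^2,4\|x\|^2)\le4V$, and $e=s_*(y-\hat y)$ has norm at most $7s_*$. So $V(e,\hat s)\le Cs_*^2(\gamma+\|\hat y-y\|^2)$, and \eqref{eq:unit} applies. With overflow, $\hat s=2^ks<\|x\|$, so $V(e,\hat s)\le C\|x\|^6/\hat s^4\le C\gamma^2V$.

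(c) With overflow, we always have $\|e\|^2\le49\|x\|^2\le49\gamma^2V$. Without overflow, $e=s_*(y-\hat y)+(s_*-\hat s)\hat y$. By \eqref{eq:unit}, the mean of the first term has norm at most $C\sqrt k\gamma\sqrt V$. The second term vanishes unless the header is wrong, and its norm is at most $6\cdot2^ks\le6\gamma^{-1}\sqrt V$. By (a), its mean has norm at most $Ck\gamma^3\sqrt V\le C\gamma\sqrt V$.
\end{IEEEproof}

\subsection{Federated Learning Convergence}
Write $e_j^r=\nabla F_r(z_j)-\tilde g^r$ and $\bar e_j=\frac1K\sum_re_j^r$. Then, for every $v$,
\begin{equation}\label{eq:grad}
\nabla F(v)=\bar g+\Delta(v)+\bar e_j .
\end{equation}

\begin{theorem}\label{thm:conv}
There are absolute constants $C_0,C_1$ with the following property. Assume AS1 and AS2, let $2^k\ge C_1\kappa^2$, and put $\beta=\kappa\sqrt{\gamma^2+\gamma/K}$. Run tracking CPA with S1, or with S2 provided that $KME_0\ge16^{k(d+1)}$. Then $C_0k\beta\le2^{-k/4}$, and
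\begin{equation}\label{eq:conv}
\E F(z_j)-F(\wo)\le\frac{2\kappa\xi^2}{\rho_c}(C_0k\beta)^j .
\end{equation}
In particular, with S1 and the least admissible $k$, for all $t$, $K$, $M$ and $\eps$,
\begin{equation}\label{eq:explicit}
\E F(w_t)-F(\wo)\le\frac{C\kappa^{3/2}\xi^2}{\rho_c}\exp\left(-\frac{c\,t}{\kappa+(1+\kappa^6/K)/(ME_0)}\right).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Take $C_1\ge8$, so that $\gamma\le\beta\le1$.

\emph{Accuracy of the solvers.} Condition on everything up to the end of step 1. Let $v^*$ be the root of $\bar g+\Delta$. By \eqref{eq:grad}, $\nabla F(v^*)=\bar e_j$. We claim that
\begin{equation}\label{eq:solver}
\E\|z_{j+1}-v^*\|^2\le\gamma\|z_j-v^*\|^2 .
\end{equation}

For S1, put $m_i=\E\|v_i-v^*\|^2$. An exact gradient step contracts the distance to $v^*$ by the factor $1-1/\kappa$. By \eqref{eq:onebit}, the noise in a step has conditional mean zero and second moment at most $\frac\gamma{8\kappa}\|v_i-z_j\|^2$. Thus
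\[
m_{i+1}\le\Big(1-\frac1\kappa\Big)m_i+\frac\gamma{4\kappa}(m_i+m_0)\le\Big(1-\frac1{2\kappa}\Big)m_i+\frac\gamma{4\kappa}m_0 .
\]
It follows that $m_J\le(e^{-J/(2\kappa)}+\gamma/2)m_0\le\gamma m_0$.

For S2, the identity $\bar g=\nabla F(z_j)-\nabla F(v^*)$ gives $\|z_j-v^*\|\le R\le\kappa\|z_j-v^*\|$. Let $\Sigma^2=\sum_{v\in\cN}\|\hat\Delta(v)-\Delta(v)\|^2$. The bits contribute independently and $\hat\Delta$ is unbiased, so \eqref{eq:onebit} gives $\E\Sigma^2\le\pi|\cN|^2\rho_s^2R^2/(KME_0)$. Comparing $z_{j+1}$ with the net point nearest to $v^*$ gives
\[
\rho_c\|z_{j+1}-v^*\|\le\|\bar g+\Delta(z_{j+1})\|\le\rho_s\frac{\sqrt\gamma}{2\kappa^2}R+2\Sigma .
\]
Therefore
\[
\E\|z_{j+1}-v^*\|^2\le\Big(\frac\gamma2+\frac{8\pi\kappa^4|\cN|^2}{KME_0}\Big)\|z_j-v^*\|^2 .
\]
Since $16\pi\kappa^4\le4^k$ and $|\cN|^2\le16^{kd}$, the assumption on $KME_0$ yields \eqref{eq:solver}.

\emph{Recursive bound.} Put $Z_j=\rho_s^2\E\|z_j-\wo\|^2$ and $A_j=\frac1K\sum_r\E V(x_j^r,s_j^r)$. Given the state at the start of the epoch, the errors $e_j^r$ are independent across users. Parts (b) and (c) of Lemma~\ref{lem:track} bound the variance and the bias of their average, so
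\[
\kappa^2\E\|\bar e_j\|^2\le Ck\beta^2A_j .
\]
We combine this with \eqref{eq:solver} and $\|v^*-\wo\|\le\|\bar e_j\|/\rho_c$ to bound $Z_{j+1}$. To bound $A_{j+1}$, we write $x_{j+1}^r=e_j^r+\Delta_r(z_{j+1})$ and use \eqref{eq:shift} with $a=\rho_s\|z_{j+1}-z_j\|$, followed by Lemma~\ref{lem:track}(b). The results are
\[
Z_{j+1}\le4\gamma Z_j+Ck\beta^2A_j,\qquad A_{j+1}\le Ck\gamma A_j+C(Z_j+Z_{j+1}).
\]
Since $\gamma\le\beta\le1$, the quantity $P_j=Z_j+\beta A_j$ obeys $P_{j+1}\le C_0k\beta P_j$, with $C_0$ independent of $C_1$.

\emph{Convergence bound.} We have $P_0\le\kappa^2\xi^2+3\xi^2$, and smoothness gives $\E F(z_j)-F(\wo)\le Z_j/(2\rho_s)$. This proves \eqref{eq:conv}. Next, $\beta\le\sqrt2\kappa2^{-k}\le\sqrt{2/C_1}\,2^{-k/2}$. So $C_0k\beta\le2^{-k/4}$ once $C_1$ is large enough.

For the least admissible $k$ we have $4^k\le C\kappa^4$. An epoch with S1 then lasts at most $Ck\big(\kappa+(1+\kappa^6/K)/(ME_0)\big)$ rounds. An unfinished last epoch costs a factor $2^{k/4}\le C\sqrt\kappa$. This proves \eqref{eq:explicit}.
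\end{IEEEproof}

Each move of the model displaces the gradients that the users are tracking. For $K\ge1/\gamma$, averaging over users makes these moves small enough that an epoch gains nearly the full factor $\gamma$. Under AS3 the server can predict the displacement instead, and a large network is not needed.

\begin{theorem}\label{thm:hess}
Under AS1--AS3, for every $K$ and $k$, tracking CPA with S3 satisfies
\[
\E F(z_j)-F(\wo)\le\frac{2\kappa\xi^2}{\rho_c}\gamma^{-N_0}\big(CK\kappa^4k\gamma\big)^j .
\]
\end{theorem}
\begin{IEEEproof}
Let $D_j$ be the largest number of commands separating a user's string from its label at the start of epoch $j$. Then $D_0=N_0$, and always $D_{j+1}\le D_j+1$. If all headers in the epoch are correct, then $D_{j+1}=(D_j-1)_+$. Put $\eta=\sqrt\gamma$ if $D_j=0$, and $\eta=1$ otherwise. For $v\in\cB$,
\[
\|\hat\Delta_r(v)-\Delta_r(v)\|\le\eta\rho_s\|v-z_j\|,\qquad\|\hat\Delta(v)\|\ge\rho_c\|v-z_j\| .
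\]
Compare the minimizer $z_{j+1}$ first with $z_j$ and then with $\wo$. Using \eqref{eq:grad},
\begin{align*}
\rho_c\|z_{j+1}-z_j\|&\le2\|\bar g\|\le2\|\bar e_j\|+2\rho_s\|z_j-\wo\|,\\
\rho_c\|z_{j+1}-\wo\|&\le\|\nabla F(z_{j+1})\|\le2\|\bar e_j\|+\eta\rho_s\big(\|z_{j+1}-z_j\|+\|z_j-\wo\|\big).
\end{align*}
Define
\[
Q_j=\rho_s^2\|z_j-\wo\|^2+\frac1K\sum_rV(x_j^r,s_j^r),\qquad Q_j'=\frac1K\sum_rV(e_j^r,\hat s^r)\ge\|\bar e_j\|^2 .
\]
Here $x_{j+1}^r=e_j^r+(\Delta_r-\hat\Delta_r)(z_{j+1})$. The bounds above and \eqref{eq:shift} give, on every sample path,
\[
Q_{j+1}\le C\kappa^4(Q_j'+\eta^2Q_j).
\]

We bound the expectation of $\gamma^{-D_{j+1}}Q_{j+1}$ given the state at the start of the epoch. By Lemma~\ref{lem:track}(b), the event that all headers are correct contributes at most $C\kappa^4k\gamma\cdot\gamma^{-D_j}Q_j$. Indeed, if $D_j=0$ then $\eta^2=\gamma$, and otherwise the factor $\gamma$ comes from the decrease of $D_j$.

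The complementary event has probability at most $CKk\gamma^4$. On it, Lemma~\ref{lem:track}(a) gives $\gamma^{-D_{j+1}}Q_{j+1}\le C\kappa^4\gamma^{-3}\cdot\gamma^{-D_j}Q_j$. Hence
\[
\E[\gamma^{-D_{j+1}}Q_{j+1}]\le CK\kappa^4k\gamma\,\E[\gamma^{-D_j}Q_j].
\]
Finally, $Q_0\le4\kappa^2\xi^2$ and $F(z_j)-F(\wo)\le Q_j/(2\rho_s)$.
\end{IEEEproof}

\subsection{Limits on All Protocols}
The first converse shows that additional users cannot raise the exponent above $ME_0$.

\begin{theorem}\label{thm:low1}
Under AS1 and AS2, with or without AS3,
\[
\cE_t\ge\frac{\xi^2}{4\rho_cK}\,(4+2tM\eps)^{-2/d}\,e^{-tME_0}.
\]
\end{theorem}
\begin{IEEEproof}
Let $F_r(w)=\frac{\rho_c}2\|w-x_r\|^2$, where the $x_r$ are independent with the uniform law $\nu$ on $\cB$. All three assumptions hold, and $\wo=\frac1K\sum_rx_r$. Fix the seeds. The probability of a transcript factors over the users, so the $x_r$ remain independent given the transcript. The expected suboptimality is therefore at least $\frac{\rho_c}{2K^2}$ times the sum of the minimum mean squared errors of the $x_r$.

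Fix $r$, and reveal the data and private coins of the other users. This can only lower the $r$-th error. The transcript is now determined by the string $b$ of the $m=tM$ bits of user $r$. Let $L(b|x)$ be its likelihood, and put $G(b)=\int L(b|x)^\alpha d\nu$. Apply Lemma~\ref{lem:bit} to each bit in turn, with input law proportional to $\nu$ times the $\alpha$-th power of the likelihood of the preceding bits. This gives
\begin{equation}\label{eq:G}
\sum_bG(b)^{1+\lambda}\ge e^{-mE_0}.
\end{equation}

Fix $b$ and any estimate $\hat x$. Put $\psi(x)=(\rho_c\|x-\hat x\|/\xi)^d$, so that $\nu(\psi\le s)\le s$. Let $\psi_0=e^{-m\eps}/2$. By R2, $L(b|x)^\alpha\le e^{m\eps}G(b)$, so the set $\{\psi\le\psi_0\}$ contributes at most half of $G(b)$. Also, $\int_{\psi>\psi_0}\psi^{-1}d\nu\le1+\ln(1/\psi_0)\le2+m\eps$. Since $\lambda\alpha=1-\alpha$, H\"older's inequality yields
\[
\frac{G(b)}2\le\int_{\psi>\psi_0}L^\alpha d\nu\le\Big(\int L\psi^\lambda d\nu\Big)^\alpha(2+m\eps)^{1-\alpha}.
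\]
Thus $\int L\psi^\lambda d\nu\ge\frac12(4+2m\eps)^{-\lambda}G(b)^{1+\lambda}$. As $\psi^\lambda=\rho_c^2\|x-\hat x\|^2/\xi^2$, summing over $b$ and using \eqref{eq:G} completes the proof.
\end{IEEEproof}

The second converse concerns interaction. It uses objectives for which the relevant part of one user's data is selected, at every scale, by the data of another.

\begin{theorem}\label{thm:low2}
Under AS1 and AS2, with $K\ge2$ and $\kappa\ge2$,
\[
\cE_t\ge\frac{\xi^2}{\rho_c}\exp\Big(-(t+1)\Big[C+\frac4d\ln(1+KME_0)\Big]\Big).
\]
\end{theorem}
\begin{IEEEproof}
Put $B=KM(2p-1)^2$ and $N=\lceil8(1+32B)\rceil$.

\emph{The objectives.} Fix a smooth radial cutoff $\chi$, with a profile independent of $d$, that equals $1$ for $\|w\|\le\frac12$ and $0$ for $\|w\|\ge1$. The Hessian of $\langle a,w\rangle\chi(w)$ has norm at most $C_2\|a\|$, where we take $C_2\ge1$. Let $\eta=1/(9C_2)$ and $\varrho=\eta N^{-1/d}/3$. By a volume comparison, the ball of radius $\eta$ about $0$ contains points $o_1,\dots,o_N$ at mutual distance at least $3\varrho$.

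Take the $N$-ary tree of depth $2t+1$. A node $v$ at depth $|v|$ has radius $R_v=\varrho^{|v|}\xi/\rho_c$ and center $c_v$. The root has center $w_0$, and the child $vi$ has center $c_v+R_vo_i$. The balls of siblings are disjoint and lie within $R_v/3$ of the center of their parent $v$. Give each internal node an independent uniform pointer $\mathsf p(v)\in\{1,\dots,N\}$, and define
\[
\varphi_v(w)=\big\langle c_{v\mathsf p(v)}-c_v,\;w-c_v\big\rangle\,\chi\big((w-c_v)/R_v\big).
\]
The Hessian of $\varphi_v$ has norm at most $\frac19$. It is supported in the shell $R_v/2\le\|w-c_v\|\le R_v$, and these shells are pairwise disjoint.

Split the users into two groups of sizes $K_0,K_1\ge K/3$. Every user in group $g\in\{0,1\}$ has the objective
\[
F_r(w)=\frac{3\rho_c}2\Big[\frac12\|w-w_0\|^2-\frac K{K_g}\sum_{|v|\equiv g\ (\mathrm{mod}\ 2)}\varphi_v(w)\Big].
\]
The subtracted term vanishes outside $\cB$, and its Hessian has norm at most $\frac13$. So $\nabla^2F_r$ has spectrum in $[\rho_c,2\rho_c]$, and $\|\nabla F_r(w_0)\|\le\xi/2$.

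Follow the pointers from the root to a leaf. Near the center of that leaf, only the functions $\varphi_v$ of its ancestors are nonzero. They are affine there, and their gradients telescope to that center minus $w_0$. Hence $\wo$ is the center of this leaf. Since the leaf balls are disjoint, an output within $\varrho^{2t+1}\xi/\rho_c$ of $\wo$ identifies the leaf.

\emph{Identifying the leaf.} Fix the seeds. For a variable $Z$ on a finite alphabet, let $\df(Z)$ be the logarithm of the alphabet size minus the entropy of $Z$, and define conditional deficiency likewise. Deficiency is nonnegative, obeys the chain rule, and is superadditive over coordinates.

After $i$ rounds, condition on the transcript and on the first $2i$ pointers of the path. This event factors between the two groups, so their pointer tables remain independent. Let $X$ and $Y$ be the tables of groups $0$ and $1$ on the subtree rooted at the current node. Call the history \emph{good} if $\df(X),\df(Y)\le\frac1{32}$. The empty history is good. After a good history, Pinsker's inequality shows that every pointer in the subtree is within total variation $\frac18$ of uniform.

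We show that a good history with $i<t$ stays good with probability at least $\frac12$. Let $m_0,m_1$ be the next messages of the groups. By Lemma~\ref{lem:bit} and the chain rule, $\df(X|m_0)$ and $\df(Y|m_1)$ are at most $B'=B+\frac1{32}$.

Let $I$ be the pointer at the current node, which is part of $X$. Let $J_l$ be the pointer at its child $l$, which is part of $Y$. Let $X_{ll'},Y_{ll'}$ be the tables on the subtree of grandchild $ll'$. On the event $\{I=l,\,J_l=l'\}$, the new deficiencies are
\[
d_0(l,l')=\df(X_{ll'}\mid m_0,\,I=l),\qquad d_1(l,l')=\df(Y_{ll'}\mid m_1,\,J_l=l'),
\]
evaluated at the observed messages. Superadditivity and the chain rule give
\[
\sum_{l'}\E\,d_0(I,l')\le B',\qquad\sum_l\E\,d_1(l,J_l)\le B' .
\]
Given $(m_0,I)$, the pointer $J_I$ is within $\frac18$ of uniform. The pointer $I$ is within $\frac18$ of uniform and is independent of $(Y,m_1)$. By Markov's inequality, each of $d_0(I,J_I)$ and $d_1(I,J_I)$ therefore exceeds $\frac1{32}$ with probability at most $\frac18+32B'/N\le\frac14$.

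So the history is good after $t$ rounds with probability at least $2^{-t}$. In that case the last pointer is guessed with probability at most $\frac1N+\frac18\le\frac12$. Strong convexity gives
\[
\cE_t\ge\frac{\xi^2}{2\rho_c}\varrho^{4t+2}\,2^{-t-1}\ge\frac{\xi^2}{\rho_c}\Big(\frac{\varrho^4}4\Big)^{t+1}.
\]
By \eqref{eq:Ebounds}, $N\le Cd(1+KME_0)$, and the claim follows.
\end{IEEEproof}

\subsection{The Optimal Exponent}
\begin{theorem}\label{thm:main}
Let $d\ge66$, $M\ge1$ and $\eps>0$, and put $\Lambda=\min\{ME_0,\;1+d^{-1}\ln(1+KME_0)\}$.
\begin{itemize}
\item[(i)] Under AS1 and AS2, $\Gamma\ge c\kappa^{-7}\Lambda$. If $K\ge2$ and $\kappa\ge2$, then also $\Gamma\le C\Lambda$.
\item[(ii)] Under AS1 and AS2, $\Gamma\le ME_0$ for every $K$, and $\Gamma\to ME_0$ as $K\to\infty$.
\item[(iii)] Under AS1--AS3, $\Gamma=ME_0$ for every $K$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
All upper bounds follow from Theorems~\ref{thm:low1} and~\ref{thm:low2}.

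(i) By \eqref{eq:explicit}, $\Gamma\ge c\kappa^{-6}\min(ME_0,1)$. This suffices when $\Lambda\le C_3\ln(2\kappa)$. Otherwise, take $k=\lfloor\Lambda/6\rfloor$. If $C_3$ is large enough, then $2^k\ge C_1\kappa^2$ and $\ln(KME_0)\ge d(\Lambda-2)\ge k(d+1)\ln16$. So Theorem~\ref{thm:conv} applies with S2. Since $k\ln4\le ME_0$, an epoch lasts two rounds, and $\Gamma\ge k\ln2/8\ge c\Lambda$.

(ii) Fix an admissible $k$. For all large $K$, solver S2 applies and $\beta\le\sqrt2\kappa\gamma$. By \eqref{eq:conv},
\[
\liminf_{K\to\infty}\Gamma\ge\frac{k\ln4-\ln(\sqrt2C_0k\kappa)}{k\ln4/(ME_0)+2}.
\]
The right-hand side tends to $ME_0$ as $k\to\infty$.

(iii) The length $N_0$ depends neither on $j$ nor on the instance. So Theorem~\ref{thm:hess} gives, for every large $k$,
\[
\Gamma\ge\frac{k\ln4-\ln(CK\kappa^4k)}{k\ln4/(ME_0)+1}.
\]
Again let $k\to\infty$.
\end{IEEEproof}

Part (i) shows that part (iii) is false without AS3. For fixed $K\ge2$ and $\kappa\ge2$, the exponent grows linearly in $M$ when the Hessians are Lipschitz, but only logarithmically in $M$ under AS1 and AS2 alone. In the low-rate regime $ME_0\le1/\kappa$, the bound \eqref{eq:explicit} attains $ME_0$ within an absolute constant factor as soon as $K\ge\kappa^6$.

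\section{Conclusions}\label{sec:conc}
Under the bit and privacy budgets of CPA, the $O(1/t)$ convergence bound can be replaced by exponential convergence to the exact optimum. The best exponent is $ME_0$ in the limit of massive networks, and in every network when the Hessians are Lipschitz. For general smooth objectives and finite $K$, we determined it up to a factor polynomial in the condition number. Its exact value in that case remains open. So does the range $d<66$, a restriction that comes from Lemma~\ref{lem:circle} and has not been optimized.

\begin{thebibliography}{99}
\bibitem{mcmahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' AISTATS, 2017.
\bibitem{cpa} N. Lang, N. Shlezinger, R. G. L. D'Oliveira, and S. El Rouayheb, ``Compressed private aggregation for scalable and robust federated learning over massive networks,'' arXiv:2308.00540.
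\bibitem{djw} J. C. Duchi, M. I. Jordan, and M. J. Wainwright, ``Minimax optimal procedures for locally private estimation,'' \emph{J. Amer. Statist. Assoc.}, 2018.
\bibitem{trilemma} W.-N. Chen, P. Kairouz, and A. \"Ozg\"ur, ``Breaking the communication-privacy-accuracy trilemma,'' NeurIPS, 2020.
\bibitem{girgis} A. M. Girgis, D. Data, S. Diggavi, P. Kairouz, and A. T. Suresh, ``Shuffled model of federated learning: Privacy, communication and accuracy trade-offs,'' arXiv:2008.07180.
\bibitem{isik} B. Isik, W.-N. Chen, A. \"Ozg\"ur, T. Weissman, and A. No, ``Exact optimality of communication-privacy-utility tradeoffs in distributed mean estimation,'' arXiv:2306.04924.
\bibitem{acharya} J. Acharya, C. L. Canonne, P. Mayekar, and H. Tyagi, ``Information-constrained optimization: Can adaptive processing of gradients help?'' arXiv:2104.00979.
\bibitem{xie} A. Xie, X. Yi, X. Wang, M. Cao, and X. Ren, ``Compressed differentially private distributed optimization with linear convergence,'' arXiv:2304.01779.
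\bibitem{sofim} S. Nair, T. Sen, M. Sen, and S. Banerjee, ``DP-FedSOFIM: Differentially private federated stochastic optimization using regularized Fisher information matrix,'' arXiv:2601.09166.
\bibitem{diana} K. Mishchenko, E. Gorbunov, M. Tak\'a\v{c}, and P. Richt\'arik, ``Distributed learning with compressed gradient differences,'' arXiv:1901.09269.
\bibitem{magnusson} S. Magn\'usson, H. Shokri-Ghadikolaei, and N. Li, ``On maintaining linear convergence of distributed learning and optimization under limited communication,'' arXiv:1902.11163.
\bibitem{alistarh} D. Alistarh and J. H. Korhonen, ``Towards tight communication lower bounds for distributed optimisation,'' arXiv:2010.08222.
\bibitem{horstein} M. Horstein, ``Sequential transmission using noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, 1963.
\bibitem{zigangirov} K. Sh. Zigangirov, ``Upper bounds for the error probability for channels with feedback,'' \emph{Probl. Inf. Transm.}, 1970.
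\bibitem{pm} O. Shayevitz and M. Feder, ``Optimal feedback communication via posterior matching,'' arXiv:0909.4828.
\bibitem{li} C. T. Li and A. El Gamal, ``An efficient feedback coding scheme with low error probability for discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, 2015.
\bibitem{gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{merhav} N. Merhav, ``Exponential error bounds on parameter modulation--estimation for discrete memoryless channels,'' arXiv:1212.4649.
\bibitem{sahai} A. Sahai, ``How to beat the sphere-packing bound with feedback,'' arXiv:cs/0610139.
\bibitem{nairevans} G. N. Nair and R. J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, 2004.
\bibitem{svrg} R. Johnson and T. Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' NeurIPS, 2013.
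\bibitem{arikan} E. Ar{\i}kan, ``An inequality on guessing and its application to sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, 1996.
\bibitem{nw} N. Nisan and A. Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, 1993.
\bibitem{rogers} C. A. Rogers, ``A note on coverings and packings,'' \emph{J. London Math. Soc.}, 1950.
\end{thebibliography}
\end{document}
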